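\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tube}{Tube}

\title{Self-Consistent Prediction Regions:\\ The Logarithmic Price of Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set $C$ of prediction values is self-consistent if
\[
\E[Y\mid p(X)\in C]\in C .
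\]
For scalar predictions, it is known that most predictions lie in intervals of length $O(\gamma)$ that keep this property under every calibration error of size $\gamma$. We determine how this price grows when predictions are vectors in $\R^d$, such as class probabilities or embeddings. Standard localization arguments lose a factor $d$. We prove that, for every norm and every prediction distribution with a density, all but an $\alpha$-fraction of predictions lie in convex regions of this kind with diameter $\tilde O(\gamma(\log d+\log(1/\alpha)))$. For the Euclidean norm, $\log d$ improves to $\sqrt{\log d}$. The two bounds are optimal in $\ell_1$ and $\ell_2$, respectively, up to iterated logarithms, even among nonconvex regions. In particular, the critical calibration error for $d$-class probability vectors is $(\log d)^{-1+o(1)}$. We also give a procedure that certifies such regions from a finite sample, with distribution-free validity that survives bounded drift of the outcomes.
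\end{abstract}

\section{Introduction}

An uncertainty statement is useful to the extent that it conditions on what the decision maker has seen. Conditioning on continuous covariates $X$ is too much to ask: distribution-free confidence intervals for $\E[Y\mid X]$ cannot shrink \citep{barber,leebarber}. Calibration conditions on the prediction $p(X)$ instead. Following this idea, \citet{picpi} introduced Prediction-Interval-Conditional Prediction Intervals (PICPIs), which are the intervals $C$ satisfying
\begin{equation}\label{eq:sc}
\E\big[Y\mid p(X)\in C\big]\in C .
\end{equation}

Their width guarantee rests on a geometric fact, their Lemma~3.4. Any distribution on $[0,1]$ can be covered, up to mass $\alpha$, by intervals of length $O(\gamma\log(3/\alpha))$ whose conditional means stay at distance $\gamma$ from their interior endpoints. This margin absorbs both the error of the model and the sampling noise.

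Many predictions are vectors. For classification, \citet{picpi} treat one class at a time, and they name representation-based inference and distribution shift as open directions. Eq.~\eqref{eq:sc} makes sense for any region $C\subset\R^d$, and both directions lead to the same question:
\begin{quote}
\emph{How large must a region around a typical prediction be if it is to contain the ball of radius $\gamma$ about its own conditional mean?}
\end{quote}

In high dimension, the mass of a ball can grow by a constant factor when its radius grows by a fraction $1/d$. Enlarging a region to create a margin therefore brings in new mass, which can pull the mean back to the boundary. The usual remedy is to enlarge until the mass stops growing quickly, and this gives diameter of order $\gamma d$. With that bound, a classifier with $d$ classes would need $\ell_1$ calibration error below $1/d$ to yield any informative region. We show that the true price is exponentially smaller.

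We make three contributions.
\begin{enumerate}
\item In every norm, convex regions of diameter $\tilde O(\gamma(\log d+\log(1/\alpha)))$ suffice. In the Euclidean norm, $\tilde O(\gamma(\sqrt{\log d}+\log(1/\alpha)))$ suffices (Theorem~\ref{thm:upper}). Here $\tilde O(\gamma K)$ means $O(\gamma K\log^3K)$. The density of the predictions is arbitrary.
\item Apart from the factor $\log^3K$, these bounds cannot be improved in $\ell_1$ and $\ell_2$, for any $d$ and any $\alpha\le1/4$ (Theorem~\ref{thm:lower}). This gives a threshold for multi-class prediction (Corollary~\ref{cor:simplex}).
\item The regions belong to a family of low complexity. They can thus be certified from data (Theorem~\ref{thm:valid}), with diameters that adapt to the local mass of the predictions (Theorem~\ref{thm:finite}).
\end{enumerate}

Section~\ref{sec:def} sets up the regions and the algorithm. Section~\ref{sec:prop} contains the geometric results, and Section~\ref{sec:inf} applies them. Sections~\ref{sec:rel} and~\ref{sec:con} discuss earlier work and open questions. Complete proofs are in the Supplementary Materials.

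\section{Definitions, Algorithm, and Validity}\label{sec:def}

Fix a norm $\|\cdot\|$ on $\R^d$, with closed balls $B(x,t)$. The outcome $Y$ and the prediction $Z=p(X)$ take values in $\R^d$, and $\nu$ is the law of $Z$. Write
\[
\nu_t(x)=\nu(B(x,t)),\qquad b(C)=\E[Z\mid Z\in C],\qquad y(C)=\E[Y\mid Z\in C].
\]
The barycenter of a finite measure is the mean of its normalization. Logarithms are natural.

\begin{definition}[Self-consistent and centered regions]
A Borel set $C$ with $\nu(C)>0$ is \emph{self-consistent} if $y(C)\in C$. It is \emph{$\gamma$-centered} if $B(b(C),\gamma)\subset C$.
\end{definition}

\begin{remark}[Meaning of the margin]\label{rem:equiv}
Call $\operatorname{ess\,sup}\|\E[Y\mid Z]-Z\|$ the \emph{calibration error}. A set is $\gamma$-centered if and only if it is self-consistent under every law of $Y$ given $Z$ with calibration error at most $\gamma$. Indeed, such a law has $\|y(C)-b(C)\|\le\gamma$, and the laws with $\E[Y\mid Z]=Z+v$ attain every point of $B(b(C),\gamma)$.
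\end{remark}

Given a set $\cN\subset\R^d$, our candidate family $\cC(\cN)$ consists of the convex sets
\[
\big\{x:\ \|x-u\|\le t,\ \ \dist(x,[u,v])\le g(x)\big\},\qquad u,v\in\cN,\quad t>0,\quad g\text{ affine},
\]
where $[u,v]$ is a line segment. The family includes all balls with centers in $\cN$.

For the statistical results, assume $\|Y\|,\|Z\|\le1$. Let $(Z_i,Y_i)_{i\le n}$, $n\ge3$, be i.i.d.\ copies of $(Z,Y)$, with $p$ fixed independently of them. Let $\cN$ be a $1/n$-net of the unit ball with at most $(3n)^d$ points, and put
\[
\Delta=(4d+3)\log(3n)+\log(8/\delta).
\]
Algorithm~\ref{alg} applies the margin test of \citet{picpi} to this family, with an additional allowance $\zeta\ge0$ for drift.

\begin{algorithm}[ht]
\caption{Construction of self-consistent regions}\label{alg}
\begin{algorithmic}[1]
\Procedure{Calibration}{$(Z_i,Y_i)_{i\le n}$, $\delta$, $\zeta$}
\State For $C\in\cC(\cN)$, let $n_C=\#\{i:Z_i\in C\}$ and let $\hat y(C)$ be the mean of these $Y_i$.
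\State \textbf{Accept} $C$ if $n_C\ge16\Delta$ and $B\big(\hat y(C),\,\zeta+12\sqrt{\Delta/n_C}\big)\subset C$.
\EndProcedure
\Procedure{Inference}{$x$}
\State \textbf{Return} an accepted $C\ni p(x)$ of diameter at most twice the infimum over such sets, or $\R^d$ if there is none.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Validity]\label{thm:valid}
With probability at least $1-\delta$, every accepted region satisfies $B(y(C),\zeta)\subset C$. Each is then self-consistent, and stays so if $\E[Y\mid Z]$ changes by at most $\zeta$ pointwise while $\nu$ is unchanged.
\end{theorem}

\begin{proof}[Proof sketch]
A relative Vapnik--Chervonenkis inequality controls $\hat y(C)-y(C)$ uniformly over the family. Details are in Supplementary Material~\ref{pf:valid}.
\end{proof}

\section{Properties of Centered Regions}\label{sec:prop}

We now show that small centered regions always exist. Set $\theta=1/2$ if the norm is Euclidean, and $\theta=1$ otherwise. The main case of the next theorem is $h=d$. Smaller values of $h$ will remove the dimension from the factor $K$ in the finite-sample result.

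\begin{theorem}[Diameter guarantee]\label{thm:upper}
Let $\nu$ be a probability measure on $\R^d$ with a density. Let $\gamma>0$, $\alpha\in(0,1)$, $1\le h\le d$, and
\[
K=3+\log(1/\alpha)+(\log h)^\theta .
\]
Put $G=\R^d$ if $h=d$, and $G=\{x:\nu_{K\gamma}(x)\ge e^{-h}\}$ if $h<d$. Suppose that every point of the closed convex hull of the support of $\nu$ is within $\gamma$ of a point of $\cN$. Then every $x\in G$, outside a set of $\nu$-measure at most $\alpha$, lies in a $\gamma$-centered convex set $C\in\cC(\cN)$ with
\[
\diam C\le c_0\,\gamma K\log^3K\qquad\text{and}\qquad \nu(C)\ge\nu_{K\gamma}(x),
\]
where $c_0$ is a universal constant.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose that many points $z$ lie in no such set. By Lemma~\ref{lem:tube} below, a thin tube from $z$ to the barycenter of any nearby portion of $\nu$ then carries a comparable mass. These barycenters form a convex set, so we can place many of them close together with nearly disjoint tubes. Adding the masses of the tubes improves a mass $w$ to about $w^{1-\beta}M^{\beta}$. Here $M$ is the mass of a large ball about $z$, and $\beta\asymp1/\log K$.

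Initially $\log(M/w)=O(d)$, so about $\beta^{-1}\log d$ improvements remove this deficit. Ball growing then gives a centered ball, a contradiction. Each improvement costs a small displacement. The displacements add in a general norm, while in the Euclidean norm their squares add. The full argument is in Supplementary Material~\ref{pf:upper}.
\end{proof}

The density is used only to avoid mass on the boundaries of convex sets. It can be enforced by adding arbitrarily small independent noise to the predictions, which increases the calibration error by at most the size of the noise.

\begin{theorem}[Optimality]\label{thm:lower}
Let the norm be $\ell_1$ or $\ell_2$. For all $d\ge1$, $\gamma>0$ and $\alpha\in(0,1/4]$, there are a law $\nu$ with a density and a set of $\nu$-measure greater than $\alpha$ such that every $\gamma$-centered Borel set $C$ meeting it has
\[
\diam C\ge c_1\gamma\big(3+\log(1/\alpha)+(\log d)^\theta\big),
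\]
where $c_1>0$ is a universal constant.
\end{theorem}

\begin{proof}[Proof sketch]
Give coordinate $i$ the scale $i^{-\theta}$, and mix in copies of this law that are cut off after $k$ coordinates. The barycenter of a set of mass $e^{-\Lambda}$ is essentially supported on the first $\Lambda/4$ coordinates. The corresponding copy puts mass greater than $e^{-\Lambda}$ near that barycenter. Hence a centered set has mass bounded below, and its barycenter is near the origin. Typical points are at distance of order $(\log d)^\theta$ from the origin. See Supplementary Material~\ref{pf:lower}.
\end{proof}

\subsection{Supporting lemmas}

The first lemma constructs centered regions without any control on the mass near their boundaries. Let $\Tube_r(z,y)=\{x:\dist(x,[z,y])\le r\}$.

\begin{lemma}[A light tube gives a centered region]\label{lem:tube}
Let $\nu$ have a density, $R\ge100$ and $r=40\log R$. Let $\mu\le\nu$ be a measure of mass $m>0$, supported in $B(z,R)$, with barycenter $y$. Assume that $z$ and $y$ are each within distance $1$ of a point of $\cN$. If $\nu(\Tube_r(z,y))\le m/2$, then there is a $1$-centered $C\in\cC(\cN)$ with $\nu(C)=m$ and $B(z,1)\subset C\subset B(z,3R)$.
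\end{lemma}

\begin{proof}[Proof sketch]
Move mass $m$ as close to the segment as $\nu$ permits, while penalizing the distance of its barycenter from the segment. The optimal measure is the restriction of $\nu$ to a sublevel set of a convex function. Since the tube is light, Jensen's inequality has a gap, and the gap is the margin. See Supplementary Material~\ref{pf:tube}.
\end{proof}

The second lemma is the usual Vitali selection.

\begin{lemma}[Weighted nets]\label{lem:net}
For each $t>0$ there is a countable set $Q_t$ whose weights $w(q)=2\nu_t(q)$ sum to at most $2$, such that every $x$ with $\nu_t(x)>0$ is within $2t$ of some $q\in Q_t$ with $w(q)\ge\nu_t(x)$.
\end{lemma}

\begin{proof}
Choose disjoint balls of radius $t$ and positive mass for as long as possible, each with at least half the supremum of the masses still available. Either the process stops or the masses tend to zero, so $B(x,t)$ meets a chosen ball. Take $q$ to be the center of the first such ball.
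\end{proof}

\section{Inference via Self-Consistent Regions}\label{sec:inf}

\subsection{Regions from a finite sample}

Let $K$ be as in Theorem~\ref{thm:upper} with $h=\min\{d,\log n\}$, and let
\[
\epsilon=\Big(\E\big\|\E[Y\mid Z]-Z\big\|^{\log n}\Big)^{1/\log n}.
\]
This is at most the calibration error, and the algorithm does not need to know it.

\begin{theorem}[Finite-sample diameter]\label{thm:finite}
Let $\nu$ have a density, let $t\in(0,1]$ satisfy $t\ge2K(3\epsilon+\zeta)$, and put
\[
G_t=\{x:\ nt^2\nu_t(x)\ge5000K^2\Delta\}.
\]
With probability at least $1-\delta$, every $x\in G_t$, outside a set of $\nu$-measure at most $\alpha$, lies in an accepted region of diameter at most $c_0t\log^3K$.
\end{theorem}

The proof is in Supplementary Material~\ref{pf:finite}. To read off a rate, suppose that the support of $\nu$ can be covered by $(a/t)^k$ sets of diameter at most $t$ for each $t\le1$, where $a\ge1$. This always holds with $a=5$ and $k=d$. Then $\nu(G_t^c)\le(a/t)^k\cdot5000K^2\Delta/(nt^2)$. So all but a $2\alpha$-fraction of predictions receive regions of diameter
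\[
O(\log^3K)\cdot\bigg[\underbrace{K(\epsilon+\zeta)}_{\text{error and drift}}+\underbrace{a\Big(\frac{K^2\Delta}{\alpha n}\Big)^{1/(k+2)}}_{\text{sampling}}\bigg],
\]
whenever the bracket is below a universal constant. For fixed $\alpha$ we have $K=O(\log\log n)$ in every dimension. For $d=1$ the sampling term has the $n^{-1/3}$ rate of \citet{picpi}.

\subsection{A threshold for multi-class classification}

Let $Y$ be the indicator vector of one of $d+1$ classes, and let $Z$ lie in the probability simplex. We identify the affine hull of the simplex with $\R^d$ and use the $\ell_1$ distance between probability vectors. This distance governs decisions. For any loss in $[0,1]$, an action that is optimal for one prediction in a self-consistent region $C$ is within $\diam C$ of the best action given $Z\in C$.

\begin{corollary}[Critical calibration error]\label{cor:simplex}
Call a set \emph{$\gamma$-robust} if it is self-consistent under every law of the class label with calibration error at most $\gamma$.
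\begin{enumerate}
\item Fix $\alpha$, and let $\gamma_d\log d\,(\log\log d)^3\to0$. For any prediction laws with densities on the simplex, all but an $\alpha$-fraction of predictions lie in convex $\gamma_d$-robust sets of diameter $o(1)$.
\item For large $d$ there is a prediction law with a density for which a third of the predictions lie in no $(2/\log d)$-robust Borel set of diameter less than $1/40$.
\end{enumerate}
\end{corollary}

We prove this in Supplementary Material~\ref{pf:simplex}.

\section{Related Work}\label{sec:rel}

\paragraph{Calibration and self-consistency.}
The closest work is \citet{picpi}. The condition in Eq.~\eqref{eq:sc}, the margin test, and the strategy of first centering the predictions and then passing to the outcomes are theirs. Their construction uses the order of the real line. In that setting it has two advantages over ours: its intervals are disjoint, and it needs only a bound on the mean error. Distribution-free intervals around calibrated scalar predictions appear in \citet{gupta} and \citet{gz}. \citet{ghr} study the statistical and computational obstacles to multi-class calibration. Self-consistent points \citep{tarpey} and centroidal Voronoi tessellations \citep{du} place each representative at the mean of its cell, without prescribing a margin.

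\paragraph{Geometric decompositions.}
Ball growing goes back to \citet{awerbuch}. Padded decompositions require a typical \emph{point} to lie deep in its cluster, and this costs a factor of order $d$ in a $d$-dimensional normed space; see \citet{naor}. We require depth of the \emph{barycenter} and allow overlap. \citet{annrw} obtain a logarithmic dependence on $d$ for a different task, data-dependent partitioning for near-neighbor search. We know of no earlier bound sublinear in $d$ for centered regions.

Our proof borrows three devices. Barycenters of submeasures of given mass form the zonoid trimmed regions of \citet{km}. Hierarchies of nets are standard \citep{hm}. Contracting a packing toward a point is the usual way to compare local entropies of a convex set across scales \citep{neykov}.

\section{Conclusions}\label{sec:con}

Self-consistency with a margin extends from scalar to vector predictions at a logarithmic price. Up to iterated logarithms, the price is $\log d$ in $\ell_1$, no norm is worse, and it is $\sqrt{\log d}$ in $\ell_2$.

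Several questions remain. Our regions overlap, and we do not know whether convex partitions achieve the same bounds. A positive answer would allow $\epsilon$ to be a mean error. Theorem~\ref{thm:lower} applies to regions that must tolerate drift or are chosen without labels. It does not rule out a smaller multiplier of $\epsilon$ for a procedure that uses labels and takes $\zeta=0$. The sample size still grows exponentially with the intrinsic dimension $k$. Finally, we have not optimized constants, and we make no claim that Algorithm~\ref{alg} is computationally efficient.

\clearpage
\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}\label{pf:valid}

Let $\mathsf P$ and $\mathsf P_n$ be the true and empirical laws of $(Z,Y)$. We use the two relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl}. If a class of events picks out at most $N$ subsets of any $2n$ points, then with probability at least $1-\delta$ every event $A$ in the class satisfies
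\begin{equation}\label{eq:vc}
|\mathsf P(A)-\mathsf P_n(A)|\le2\sqrt{\max\{\mathsf P(A),\mathsf P_n(A)\}\,\frac{\log N+\log(8/\delta)}{n}} .
\end{equation}

Take the events $A=\{Z\in C,\ \langle\xi,Y\rangle>a\}$ with $C\in\cC(\cN)$, $\xi\in\R^d$ and $a\in\R$. Each is a pointwise limit of events with rational $t,g,\xi,a$, so there is no measurability problem. For fixed $u,v$, the balls about $u$ have VC dimension at most $1$. The sets $\{\dist(\cdot,[u,v])\le g\}$ and the half-spaces each have VC dimension at most $d+1$. By Sauer's lemma we may take $N=(3n)^{4d+3}$, so the numerator in Eq.~\eqref{eq:vc} is $\Delta$.

Assume Eq.~\eqref{eq:vc}, and put $m=\nu(C)$ and $\hat m=n_C/n$. If $n\max\{m,\hat m\}\ge16\Delta$, then $m$ and $\hat m$ are within a factor $2$ of each other. Hence
\[
\Big|\frac{\mathsf P_n(A)}{\hat m}-\frac{\mathsf P(A)}{m}\Big|
\le\frac{|\mathsf P_n(A)-\mathsf P(A)|+|\hat m-m|}{\hat m}\le4\sqrt{2\Delta/n_C}.
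\]
Integrate over $a\in[-1,1]$ and take the supremum over $\xi$ of dual norm one. This gives
\begin{equation}\label{eq:conc}
\max\{n\nu(C),n_C\}\ge16\Delta\quad\Longrightarrow\quad n_C\ge\tfrac12n\nu(C),\quad \|\hat y(C)-y(C)\|\le12\sqrt{\Delta/n_C}.
\end{equation}
The theorem follows from the acceptance rule. \qed

\subsection{Proof of Lemma~\ref{lem:tube}}\label{pf:tube}

Choose $u,v\in\cN$ within distance $1$ of $z,y$. Put $\psi=\dist(\cdot,[u,v])$ and $\Omega=B(u,2R)$. The function $\psi$ is convex and $1$-Lipschitz. Call a probability measure $\pi$ feasible if $\pi\le m^{-1}\nu|_\Omega$. By weak compactness of the feasible densities, the set
\[
\mathcal D=\Big\{\Big(\int\psi\,d\pi,\ \int x\,d\pi\Big):\ \pi\text{ feasible}\Big\}\subset\R\times\R^d
\]
is compact, and it is convex. Every feasible $\pi$ puts at least half its mass outside the tube, where $\psi\ge r-1$. So the first coordinate is at least $(r-1)/2\ge16\log R$ on $\mathcal D$.

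Let $(D,b)$ minimize $\log D'+\psi(b')/8$ over $(D',b')\in\mathcal D$, and let $\pi$ be a feasible measure attaining it. The measure $\mu/m$ is feasible, with $D'\le R+1$ and $\psi(b')\le1$. Comparing with it gives
\begin{equation}\label{eq:gap}
\psi(b)\le1+8\log\frac{R+1}{D}\le8\log R\le D/2 .
\end{equation}

Since $\log D'-\log D\le(D'-D)/D$, the pair $(D,b)$ also minimizes the convex function $D'+(D/8)\psi(b')$ on $\mathcal D$. By the first-order optimality condition, there is a subgradient $\xi$ of $\psi$ at $b$ such that $(D,b)$ minimizes $D'+(D/8)\langle\xi,b'\rangle$ on $\mathcal D$. Set
\[
\phi(x)=\psi(b)+\langle\xi,x-b\rangle\le\psi(x),\qquad f=\psi+(D/8)\phi .
\]
Then $f$ is convex with Lipschitz constant at most $1+D/8\le D/4$, and $\pi$ minimizes $\int f\,d\pi$ among feasible measures. By the Neyman--Pearson lemma there is a level $\tau$ such that $\pi=m^{-1}\nu$ on $\Omega\cap\{f<\tau\}$ and $\pi\{f>\tau\}=0$. In particular, $\tau\ge\int f\,d\pi=D+(D/8)\psi(b)$. Together with Eq.~\eqref{eq:gap}, this yields
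\[
f(b)\le\tau-D/2,\qquad f(u)\le0\le\tau-D .
\]

As $f$ is convex and $f(u)<\tau$, the set $\{f=\tau\}$ is the boundary of a convex set and is $\nu$-null. So $\pi=m^{-1}\nu|_C$, where $C=\Omega\cap\{f\le\tau\}\in\cC(\cN)$. Thus $\nu(C)=m$ and $b(C)=b$.

By the Lipschitz bound, $f\le\tau$ on $B(b,1)$ and on $B(u,2)\supset B(z,1)$. Both balls lie in $\Omega$, because $\|b-u\|\le R+2+8\log R\le2R-1$. Finally, $\Omega\subset B(z,3R)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Rescale so that $\gamma=1$. For a large universal constant $A$, define
\begin{gather*}
s=AK\log^2K,\qquad R=1000s\log s,\qquad r=40\log R,\qquad \rho=1300r,\qquad \kappa=\alpha s^{-6},\\
t_j=50r\,2^j,\qquad J=\min\{j\ge0:t_j\ge100s\},\qquad \beta=\frac1{2J+1},\\
H=6h+\log(2/\alpha),\qquad T=\lceil3\beta^{-1}\log H\rceil .
\end{gather*}
Here $\rho$ and $\beta^{-1}$ are $O(\log s)$, and $\log H\le2K^{1/\theta}$. Hence both $\rho T^\theta$ and $\beta^{-1}\log(1/\kappa)$ are $O(K\log^2s)=O(K\log^2K\log^2A)$. We can therefore fix $A$ so that
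\begin{equation}\label{eq:par}
s\ge10\rho\ge10^4,\qquad 4\rho T^\theta\le s,\qquad \beta^{-1}\log(1/\kappa)+2<s/10 .
\end{equation}
In particular, $2(T+1)\le s^2$.

\paragraph{Step 1: Reduce to finitely many bad sites.}
Partition $\R^d$ into countably many Borel pieces of diameter at most $1$. Represent each piece of positive mass by its barycenter $z$, called a \emph{site}. Sites of different pieces are treated as distinct. Let $\sigma(z)$ be the mass of the piece, and let $\nu^z$ be the normalized restriction of $\nu$ to it. The piece lies in $B(z,1)$.

Call $z$ \emph{good} if some $1$-centered $C\in\cC(\cN)$ has $B(z,1)\subset C\subset B(z,3R)$ and $\nu(C)\ge\nu_s(z)$. Otherwise call it \emph{bad}. Since $R=O(K\log^3K)$ and $s\ge K+1$, the conclusion of the theorem holds on every piece with a good site.

Put $M(z)=\nu_{20s}(z)$, and call $z$ \emph{tame} if $M(z)\le e^H\nu_s(z)$. If $h<d$, every piece that meets $G$ has a tame site. Suppose $h=d$. A ball of radius $21s$ is covered by $169^d\le e^{6d}$ balls of radius $s/4$. The integral of $1/\nu_{s/2}$ with respect to $\nu$ over each small ball is at most $1$. By Fubini's theorem,
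\[
\int\frac{\nu_{21s}(x)}{\nu_{s/2}(x)}\,d\nu(x)=\int\!\!\int_{B(x',21s)}\frac{d\nu(x)}{\nu_{s/2}(x)}\,d\nu(x')\le e^{6d}.
\]
The first integrand exceeds $e^H$ on pieces whose sites are not tame. These pieces thus have total mass at most $\alpha/2$.

In both cases it suffices to show that the tame bad sites have total mass at most $\alpha/2$. Suppose not. Fix a finite set $S$ of them with $\sigma(S)\ge\alpha/2$, and let $P=\sigma/\sigma(S)$ on $S$.

\paragraph{Step 2: Record two properties of bad sites.}
First, every $z\in S$ satisfies
\begin{equation}\label{eq:grow}
\nu_{t+s}(z)\ge e^{s/10}\nu_t(z)\qquad(s\le t\le19s).
\end{equation}
To see this, suppose $\nu_{t+6}(z)<2\nu_t(z)$ for some $t\in[s,20s]$, and take $u\in\cN$ within $1$ of $z$. At least half the mass of $B(u,t+5)$ lies in $B(u,t+1)$, so its barycenter is within $t+3$ of $u$. This ball would make $z$ good. Hence the mass at least doubles whenever the radius grows by $6$, and $2^{\lfloor s/6\rfloor}\ge e^{s/10}$.

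Second, let $\mu\le\nu$ be supported in $B(z,R)$, with mass $m\ge4\nu_s(z)$ and barycenter $y$. Since $z$ is bad, Lemma~\ref{lem:tube} gives $\nu(\Tube_r(z,y))>m/2$. Therefore
\begin{equation}\label{eq:heavy}
\nu\big(\Tube_r(z,y)\setminus B(z,s)\big)\ge m/4 .
\end{equation}

\paragraph{Step 3: Find heavier points.}
A \emph{plan} is a partition of a subset $S'\subset S$ into cells $V$. Each cell carries a weight $w_V$ and a probability measure $\mu_V$, whose barycenter $a_V$ is called the \emph{anchor}. We require:
\begin{enumerate}
\item[(P1)] $\sum_Vw_V\le s^2$, and $w_V\ge\nu_{2s}(z)$ for all $z\in V$;
\item[(P2)] $\sum_V\sigma(V)\mu_V\le s^2\nu$;
\item[(P3)] for all $z\in V$, $\|z-a_V\|\le10s$ and $\mu_V$ is supported in $B(z,R/2)$.
\end{enumerate}
Let $Q=Q_{\rho/2}$ be the weighted net of Lemma~\ref{lem:net}.

\begin{claim}\label{cl}
For any plan, outside an exceptional subset of $S'$ of $P$-measure at most $1/15$, each site $z\in V$ has a point $q\in Q$ with
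\[
\dist(q,[z,a_V])\le\rho\qquad\text{and}\qquad w(q)\ge\kappa\,w_V^{1-\beta}M(z)^\beta .
\]
\end{claim}

\begin{proof}
We use the following observation twice. If disjoint classes $E$ carry numbers $c_E\ge0$ with $\sum c_E\le1$, then the classes with $P(E)<c_E/30$ have total measure at most $1/30$.

Put $m_V=\sigma(V)/s^2$, so that $\sum_Vm_V\mu_V\le\nu$. Apply the observation to the cells, with $c_V=w_V/s^2$. Outside measure $1/30$, each site $z\in V$ satisfies
\begin{equation}\label{eq:mass}
m_V\ge\frac{\alpha w_V}{60s^4}\ge4\kappa\,\nu_{2s}(z)\ge4\nu_s(z),
\end{equation}
where the last step uses Eqs.~\eqref{eq:par} and~\eqref{eq:grow}.

\emph{A tree of cells.} For each $z\in S'$, choose $o(z)\in Q_{20s}$ within $40s$ of $z$ with $w(o(z))\ge M(z)$. For each $o$, list the cells that contain a site with $o(z)=o$, in order of nonincreasing $m_V$. Their anchors lie in $B(o,50s)$. Their measures are supported in $B(z,R/2+80s)\subset B(z,R)$ for every $z$ with $o(z)=o$.

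Let $L_{-1}$ be this list. For $j=0,\dots,J$, form $L_j$ by scanning $L_{j-1}$ in order and keeping a cell when its anchor is farther than $t_j$ from all anchors kept so far in this scan. Give each member of $L_{j-1}$ a parent in $L_j$ that comes no later in the list and has its anchor within $t_j$. A kept cell is its own parent. Since $t_J\ge100s$, the list $L_J$ has one member.

For $z\in V$, let $V_j\in L_j$ be the ancestors of $V$ in the tree of $o(z)$. Then $\|a_{V_j}-a_V\|\le2t_j$. For $0\le j<J$, let $k_j\ge1$ be the rank of $V_j$, in list order, among the members of $L_j$ with parent $V_{j+1}$. Put $k=\max_jk_j$. The tuple $(o(z),k_0,\dots,k_{J-1})$ determines $V_0$.

Group the sites by this tuple, and apply the observation with $c_E=\frac12w(o)\prod_j(2k_j^2)^{-1}$. Outside a further measure $1/30$, the class $E$ of $z$ satisfies
\begin{equation}\label{eq:class}
\sigma(E)\ge\frac{\alpha M(z)}{120\,(2k^2)^J}.
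\end{equation}
Fix a site $z\in V$ satisfying Eqs.~\eqref{eq:mass} and~\eqref{eq:class}. We bound $F=\nu(\Tube_{\rho/4}(z,a_V))$ from below in two ways.

\emph{First bound.} All cells that meet $E$, including $V$, have parent $V_0$. Their anchors are thus within $2t_0$ of $a_V$. The sum of $m_W\mu_W$ over these cells $W$ is at most $\nu$. It has mass at least $\max\{m_V,\sigma(E)/s^2\}$, and its barycenter is within $2t_0$ of $a_V$. Since $2t_0+r\le\rho/4$, Eq.~\eqref{eq:heavy} gives
\begin{equation}\label{eq:F1}
F\ge\sigma(E)/(4s^2).
\end{equation}

\emph{Second bound.} Choose $j$ with $k_j=k$, and let $W_1,\dots,W_k\in L_j$ be the first $k$ children of $V_{j+1}$. They come no later than $V$, so $m_{W_i}\ge m_V$. Their anchors are more than $t_j$ apart, and they are within $3t_{j+1}=6t_j$ of $a_V$. The measures
\[
m_V\big((1-2^{-j})\mu_V+2^{-j}\mu_{W_i}\big)\le\nu
\]
therefore have barycenters $y_i$ that are more than $50r$ apart and within $300r$ of $a_V$. By Eq.~\eqref{eq:heavy}, each set $U_i=\Tube_r(z,y_i)\setminus B(z,s)$ has mass at least $m_V/4$. Each lies in $\Tube_{\rho/4}(z,a_V)$.

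These sets have bounded overlap. If $x\in U_i$, then $\|x-z-\lambda(y_i-z)\|\le r$ for some $\lambda\in[0,1]$. Since $\|x-z\|>s$ and $\|y_i-z\|\le11s$, we have $\lambda\ge1/12$. So $y_i$ is within $12r$ of a point on the line through $z$ and $x$. For fixed $x$, these points on the line are more than $26r$ apart and within $312r$ of $a_V$. There are at most $25$ of them, and hence
\begin{equation}\label{eq:F2}
F\ge km_V/100 .
\end{equation}

\emph{Combining the bounds.} Eq.~\eqref{eq:F2} gives $2k^2\le(150F/m_V)^2$. Inserting this in Eqs.~\eqref{eq:class} and~\eqref{eq:F1}, and then using Eq.~\eqref{eq:mass}, we obtain
\[
F^{2J+1}\ge\frac{\alpha M(z)}{480s^2}\Big(\frac{\alpha w_V}{9000s^4}\Big)^{2J},
\qquad\text{so}\qquad
F\ge\frac{\alpha}{9000s^4}\,w_V^{1-\beta}M(z)^\beta .
\]
The set $\Tube_{\rho/4}(z,a_V)$ is covered by at most $s$ balls of radius $\rho/2$ centered on $[z,a_V]$. One of them has mass at least $F/s$. Since $s\ge9000$, Lemma~\ref{lem:net} supplies the required $q$.
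\end{proof}

\paragraph{Step 4: Iterate.}
Initially, assign each $z\in S$ to a point of $Q_{2s}$ within $4s$ whose weight is at least $\nu_{2s}(z)$. Sites assigned to the same point form a cell $V$ with that weight and with the measure
\begin{equation}\label{eq:own}
\mu_V=\sigma(V)^{-1}\sum_{z\in V}\sigma(z)\nu^z .
\end{equation}

We perform $T$ rounds. In each round, some sites $z\in V$ move to points $q\in Q$ with $w(q)>w_V$ and $\|q-z\|\le11s$. The sites that move to $q$ in that round form a new cell of weight $w(q)$. Sites that stay keep their weight, and empty cells are removed. Each round adds at most $2$ to the total weight, and the weight of a site never decreases. So (P1) always holds. Moreover,
\begin{equation}\label{eq:cap}
w_V\le2\nu_{12s}(z)\qquad(z\in V).
\end{equation}

Say that a round \emph{helps} $z$ if its weights $w$ before and $w'$ after the round satisfy $w'\ge\kappa w^{1-\beta}M(z)^\beta$. We arrange that every round helps sites of $P$-measure at least $1/3$.

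\smallskip
\emph{Case 1: $\theta=1/2$.} We always use the measures in Eq.~\eqref{eq:own}. Thus (P2) holds, and $a_V$ is the mean of the sites in $V$. Define
\[
\mathcal E=\sum_V\sum_{z\in V}P(z)\|z-a_V\|^2+100s^2P(S\setminus S').
\]
The mean minimizes a sum of squared distances, so initially $\mathcal E\le16s^2$.

Before each round, delete from $S'$ a site farther than $10s$ from its anchor, recompute the anchor, and repeat until no such site remains. Deleted sites retain their last weight. This procedure ensures (P3) and does not increase $\mathcal E$. We then make one of two moves.
\begin{itemize}
\item[(a)] Each cell $V$ moves as a whole to the heaviest $q\in Q$ with $w(q)>w_V$ and $\|q-a_V\|\le2\rho$, if there is one.
\item[(b)] Each site $z\in V$ moves to the heaviest $q\in Q$ with $w(q)>w_V$ and $\|z-q\|\le\|z-a_V\|$, if there is one.
\end{itemize}
To bound the new value of $\mathcal E$, measure moved sites from their points $q$ and the other sites from their old anchors. Move (b) does not increase $\mathcal E$. Move (a) increases it by at most $4\rho^2$, because
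\[
\sum_{z\in V}P(z)\|z-q\|^2=\sum_{z\in V}P(z)\|z-a_V\|^2+P(V)\|a_V-q\|^2 .
\]
By Eq.~\eqref{eq:par}, $\mathcal E\le16s^2+4\rho^2T\le20s^2$ throughout, and so $P(S')\ge4/5$.

Let $z\in V$ be nonexceptional in Claim~\ref{cl}, with $q$ within $\rho$ of a point $x\in[z,a_V]$. If $\|x-a_V\|\le\rho$, then $\|q-a_V\|\le2\rho$ and move (a) helps $z$. Otherwise $\|z-q\|\le\|z-x\|+\rho\le\|z-a_V\|$, and move (b) helps $z$. The better of the two moves helps measure at least $\frac12(\frac45-\frac1{15})>\frac13$.

\smallskip
\emph{Case 2: $\theta=1$.} No sites are deleted, and the measures are updated differently. We maintain probability measures $\mu_V$, with barycenters $a_V$, such that after $i$ rounds
\begin{equation}\label{eq:inv}
\begin{gathered}
\|z-a_V\|\le8s+4\rho i\quad(z\in V),\qquad \sum_V\sigma(V)\mu_V\le(i+1)\nu,\\
\int e^{\|x-a_V\|/(40s)}\,d\mu_V(x)\le I_i:=3e^{\rho i/(10s)} .
\end{gathered}
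\end{equation}
This holds for $i=0$. For $i\le T$, Eq.~\eqref{eq:par} gives $8s+4\rho i\le9s$ and $I_i\le4$.

The exponential moment implies
\[
\int_{\|x-a_V\|>R/4}\|x-a_V\|\,d\mu_V(x)\le Re^{-R/(160s)}\le\tfrac12 .
\]
Let $\tilde\mu_V$ be $\mu_V$ conditioned on $B(a_V,R/4)$. Then $\tilde\mu_V\le2\mu_V$, and its barycenter is within $1$ of $a_V$. So the measures $\tilde\mu_V$ form a plan, and we apply Claim~\ref{cl} to it.

Each nonexceptional $z\in V$ obtains a point $q$ within $2\rho$ of $x_z=(1-\lambda)a_V+\lambda z$, for some $\lambda\in[0,1]$ depending on $z$. If $w(q)>w_V$, move $z$ to $q$ and set
\[
\mu_z=(1-\lambda)\mu_V+\lambda\nu^z ,
\]
which has barycenter $x_z$. A new cell $V'$ receives the measure $\mu_{V'}=\sigma(V')^{-1}\sum_{z\in V'}\sigma(z)\mu_z$. What remains of an old cell keeps its old measure $\mu_V$. Every nonexceptional site is helped, so the round helps measure at least $14/15$.

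It remains to check Eq.~\eqref{eq:inv}. The sum $\sum_V\sigma(V)\mu_V$ increases by at most $\sum_z\sigma(z)\nu^z\le\nu$. The anchor $a_{V'}$ is an average of points within $2\rho$ of $q$, so $\|a_{V'}-x_z\|\le4\rho$ for all $z\in V'$. Hence $\|z-a_{V'}\|\le\|z-a_V\|+4\rho$. Finally, $\|x_z-a_V\|\le10s\lambda$, and $\nu^z$ is supported within $10s$ of $x_z$. As $I_i\ge3$, we get
\[
\int e^{\|x-x_z\|/(40s)}\,d\mu_z(x)\le(1-\lambda)e^{\lambda/4}I_i+\lambda e^{1/4}\le(1-\lambda/2)I_i+\lambda e^{1/4}\le I_i .
\]
Replacing $x_z$ by $a_{V'}$ multiplies this by at most $e^{\rho/(10s)}$. Averaging over $z\in V'$ completes the induction.

\paragraph{Step 5: Reach a contradiction.}
By averaging, some site $z\in S$ is helped in at least $T/3$ rounds. Let $w$ be its current weight, and consider
\[
\Phi=\log\frac{M(z)}{w}-\beta^{-1}\log(1/\kappa).
\]
Initially $\Phi\le H$, since $z$ is tame. No round increases $\Phi$, and a round that helps $z$ replaces $\Phi$ by at most $(1-\beta)\Phi$. So at the end $\Phi\le He^{-\beta T/3}\le1$.

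On the other hand, Eqs.~\eqref{eq:grow} and~\eqref{eq:cap} give $\log(M(z)/w)\ge s/10-1$. By Eq.~\eqref{eq:par}, this means $\Phi>1$. The contradiction proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

\paragraph{Step 1: The dependence on $d$.}
Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[-1,1]$. Independently, let $L=k$ with probability $2^{-k-1}$ for $1\le k<d$, and let $L=d$ with the remaining probability, which is at least $1/2$. For $\eta>0$ define
\[
W_i=\begin{cases}\xi_i,&i\le L,\\ \xi_i/d,&i>L,\end{cases}\qquad Z_i=\eta\,i^{-\theta}W_i .
\]
The law $\nu$ of $Z$ has a density on the box $\mathcal B=\prod_i[-\eta i^{-\theta},\eta i^{-\theta}]$.

\begin{claim}\label{cl2}
If $\nu(C)>0$ and $C\supset\mathcal B\cap B(b(C),6\eta)$, then $\|b(C)\|\le4\eta$.
\end{claim}

\begin{proof}
Write $\nu(C)=e^{-\Lambda}$ and $u=\E[W\mid Z\in C]\in[-1,1]^d$. Given $L$, the $W_i$ are independent, symmetric and bounded by $1$. By Jensen's inequality,
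\[
e^{\|u\|_2^2}\le\E\big[e^{\langle u,W\rangle}\mid Z\in C\big]\le e^{\Lambda}\,\E e^{\langle u,W\rangle}\le e^{\Lambda+\|u\|_2^2/2}.
\]
Thus $\|u\|_2^2\le2\Lambda$.

Suppose $\Lambda\ge4$, and put $k=\min\{\lfloor\Lambda/4\rfloor,d\}$. If $k<d$, then in either norm the coordinates of $b(C)$ beyond $k$ have norm at most $\eta\|u\|_2/\sqrt k\le4\eta$. For $\ell_1$ this uses the Cauchy--Schwarz inequality. Consider the event that $L=k$ and $|\xi_i-u_i|\le i/k$ for all $i\le k$. Its probability is at least
\[
2^{-k-1}\frac{k!}{(2k)^k}\ge\tfrac12(4e)^{-k}>e^{-4k}\ge e^{-\Lambda}.
\]
On this event, the first $k$ coordinates of $Z-b(C)$ have norm at most $\eta$, and so do the remaining coordinates of $Z$. Hence $\|Z-b(C)\|\le6\eta$ and $Z\in C$. This contradicts $\nu(C)=e^{-\Lambda}$.

Therefore $\Lambda<4$, and $\|b(C)\|\le\sqrt2\,\eta\|u\|_2\le4\eta$.
\end{proof}

Let $\omega_d=\sum_{i\le d}1/i\ge\log d$. Given $L=d$, the variable $(\|Z\|/\eta)^{1/\theta}=\sum_i|\xi_i|^{1/\theta}/i$ has mean at least $\omega_d/3$ and variance at most $1/2$. By Chebyshev's inequality, the set $\Gamma=\{x:\|x\|\ge\eta(\omega_d/6)^\theta\}$ has mass at least $1/3$ once $d$ exceeds a universal constant $d_0$. A set $C$ as in Claim~\ref{cl2} contains $b(C)$. If it also meets $\Gamma$, then
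\begin{equation}\label{eq:low}
\diam C\ge\eta\big((\omega_d/6)^\theta-4\big).
\end{equation}
With $\eta=\gamma/6$, this applies to every $\gamma$-centered set that meets $\Gamma$.

\paragraph{Step 2: The dependence on $\alpha$.}
By scaling, take $\gamma=1$. Let $Z_1$ be exponential with rate $4$. Independently, let the vector of remaining coordinates be uniform on the ball of radius $1/4$.

Suppose $C$ is $1$-centered and the first coordinate $b_1$ of $b(C)$ is at least $1/2$. Then $C$ contains every point of the support with $|x_1-b_1|\le1/2$. Consequently,
\[
0=\int_C(x_1-b_1)\,d\nu\le4e^{-4b_1}\Big(\int_0^\infty te^{-4t}\,dt-\int_0^{1/2}te^{4t}\,dt\Big)<0,
\]
which is impossible. So $b_1<1/2$. The set $\{x_1\ge\frac14\log\frac1{2\alpha}\}$ has mass $2\alpha$, and any $1$-centered set that meets it has diameter at least $\frac14\log\frac1{2\alpha}-\frac12$.

\paragraph{Step 3: Combine the bounds.}
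Every $\gamma$-centered set has diameter at least $2\gamma$. This absorbs the additive constants and the case $d\le d_0$. Choosing whichever of the two laws gives the larger bound proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{pf:finite}

Put $\gamma=t/K$, and assume that $G_t$ is nonempty. Each $x\in G_t$ has $n\nu_t(x)\ge5000\Delta/\gamma^2$. Hence $\gamma\ge1/n$ and $\nu_t(x)\ge1/n$. So Theorem~\ref{thm:upper} applies to our net $\cN$, and $G_t\subset G$. Outside a set of measure at most $\alpha$, each $x\in G_t$ lies in a $\gamma$-centered $C\in\cC(\cN)$ with $\diam C\le c_0t\log^3K$ and $n\nu(C)\ge5000\Delta/\gamma^2$.

By H\"older's inequality, $\|y(C)-b(C)\|\le\nu(C)^{-1/\log n}\epsilon\le3\epsilon$. On the event where Eq.~\eqref{eq:conc} holds, $n_C\ge2500\Delta/\gamma^2\ge16\Delta$, and so $12\sqrt{\Delta/n_C}\le\gamma/4$. Therefore
\[
B\big(\hat y(C),\ \zeta+12\sqrt{\Delta/n_C}\big)\subset B\big(b(C),\ 3\epsilon+\zeta+\gamma/2\big)\subset B(b(C),\gamma)\subset C,
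\]
and $C$ is accepted. \qed

\subsection{Proof of Corollary~\ref{cor:simplex}}\label{pf:simplex}

Part 1 follows from Theorem~\ref{thm:upper} and Remark~\ref{rem:equiv}.

For Part 2 we must check that the required shifts come from actual label distributions. Take $W$ from Supplementary Material~\ref{pf:lower}, put $\eta=1/(6\omega_d)$, and define
\[
Z_i=\eta(3+W_i)/i\quad(1\le i\le d),\qquad Z_0=1-\sum_{i=1}^dZ_i .
\]
This formula gives a probability vector whenever $W\in[-3,3]^d$. The coordinates $(Z_1,\dots,Z_d)$ are a translate of the earlier $\ell_1$ example. Including coordinate $0$ multiplies $\ell_1$ distances by a factor between $1$ and $2$.

Let $C$ be $(2/\log d)$-robust, and put $u=\E[W\mid Z\in C]$. Take any $u'\in[-1,1]^d$ with $\sum_i|u_i'-u_i|/i\le6$. Draw the label from the probability vector obtained by substituting $W+u'-u\in[-3,3]^d$ for $W$. This label law has calibration error at most $12\eta\le2/\log d$. Under it, $y(C)$ is the point of the simplex corresponding to $u'$, so this point belongs to $C$.

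Thus $C$ satisfies the hypothesis of Claim~\ref{cl2} in the translated coordinates. If it meets the set corresponding to $\Gamma$, which has mass at least $1/3$, then Eq.~\eqref{eq:low} gives
\[
\diam C\ge\frac1{36}-\frac2{3\omega_d}\ge\frac1{40}
\]
for large $d$. \qed

\end{document}
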